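# Symplectic Flow-Map Learning from Numerical-Scheme Residuals Has No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian flow map can be learned by minimizing the residual of a numerical scheme. Fang and Tsai proved that, over unrestricted maps, every critical point of this loss has zero residual. Many architectures, however, represent only symplectic maps, and this constraint removes most of the variations on which their proof depends.

We determine what remains true under the constraint. Spurious critical points appear already for the harmonic oscillator. Nevertheless, for the update residual of a symplectic scheme and for the one-step data loss, each of them has a direction of negative curvature. Every local minimizer therefore has zero loss. This holds in every dimension, for every step size and inner-product norm, and for every compactly supported training measure.

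For the Euclidean norm, and for any inner-product norm when training is on energy surfaces or regular energy bands, the curvature at a spurious critical point is at most $-1$, in units where the curvature at a minimizer is $+1$. This bound is optimal and independent of the stiffness. Two examples delimit the theorem. It fails for arbitrarily small nonsymplectic perturbations of the scheme, and a two-step data loss can have a strict spurious local minimum.

**Keywords:** Hamiltonian systems; flow maps; symplectic neural networks; residual minimization; strict saddles; generating functions

## 1. Introduction

Let $\phi_t$ denote the flow of the canonical Hamiltonian system

$$
\frac{d}{dt}u=J^{-1}\nabla H(u),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad u=(p,q)\in\mathbb R^{2d}.
$$

Each $\phi_t$ is symplectic, that is, $D\phi_t^\top J\,D\phi_t=J$. A learned approximation can acquire this structure in two ways. It can be built into the architecture, as in SympNets [11, 15], HénonNets [4] and SympFlow [5]. It can also be placed in the loss, as Fang and Tsai [8] do by training generic networks on the residual of a symplectic integrator.

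The second approach comes with a variational guarantee. If the update of the scheme is locally solvable, the unrestricted residual functional has no critical point with nonzero residual [8, Theorem 2.1]. Fang and Tsai point out that a smaller function class may lose this property, and they propose combining their loss with symplectic architectures. They also report that a symplectic network had about ten times the one-step error of a generic network of the same size. This raises a question that precedes any choice of layers or optimizer: *does the symplectic constraint itself create traps for training?*

The function-space results for residual losses in [7, 8], and for near-identity compositions in [2], allow unrestricted variations. The closest constrained result is finite-dimensional. Wu, Chakrabarti and Rabitz [16] showed that the squared Frobenius distance to a symplectic matrix has one local minimum on $\mathrm{Sp}(2d,\mathbb R)$, and that its other critical points are saddles. For nonlinear maps, least-squares projection under a volume constraint is the subject of Brenier's polar factorization [3] and of the descent flow in [1]. Dacorogna, Gangbo and Kneuss [6] obtained a symplectic factorization from an elliptic system that contains the first-order condition of our problem for the Euclidean norm and uniform weight. We know of no earlier result that excludes spurious local minima among nonlinear symplectic maps.

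**Our approach.** We construct Hamiltonian perturbations from the error itself. Poincaré's generating function of the error map supplies first-order variations, and rapidly oscillating Hamiltonians supply second-order variations. A maximum principle on the support of the training measure shows that one of the two must decrease the loss.

The main contributions are:

1. *Absence of spurious local minima.* Among symplectic maps, every critical point of the one-step or residual loss with nonnegative second variation has zero loss. No closeness to the target is assumed (Sections 2.3 and 2.4).
2. *An optimal, stiffness-independent curvature bound.* For the Euclidean norm with any sampling, and for the energy-balanced norm with energy-based sampling, every spurious critical point has relative curvature at most $-1$. Equality occurs (Sections 2.3 and 3.1).
3. *Counterexamples outside this setting.* For $d\ge2$, a nonsymplectic scheme of arbitrarily high order can have nonoptimal critical points without negative curvature. The multi-step data loss can have strict spurious local minima even for exact data (Sections 3.2 and 3.3).

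**Why is the second variation needed?** Without the constraint, one can move each predicted state directly toward its target. With it, an infinitesimal variation is described by one scalar function instead of $2d$, and a large error can be orthogonal to all such variations. Section 3.1 shows that this happens.

## 2. Learning objectives on symplectic maps

### 2.1. Losses, norms and schemes

All maps are smooth, and $\mathrm{Symp}$ denotes the group of symplectic diffeomorphisms of $\mathbb R^{2d}$. The training measure $\rho$ is any compactly supported Borel probability measure. For an invertible matrix $W$, set

$$
M:=W^\top W,\qquad \langle a,b\rangle_W:=a^\top Mb,\qquad \|a\|_W^2:=\langle a,a\rangle_W .
$$

The energy-balanced norm of [8] has $W=\operatorname{diag}(I,\tilde\Omega)$, where $\tilde\Omega$ is diagonal with entries $\max\{\omega_j,1\}$ and the $\omega_j$ are the linear frequencies.

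The *one-step loss* with target $\Psi$ is

$$
\mathcal E[\Phi;\Psi]:=\frac12\int\|\Phi(u)-\Psi(u)\|_W^2\,d\rho(u),\qquad \Phi\in\mathrm{Symp}.
$$

The target may be an exact flow $\phi_{T_0}$ or a composition of numerical steps.

For the residual loss, write the scheme as $\Psi^{\rm Im}(u_{n+1})=\Psi^{\rm Ex}(u_n)$. An *admissible flow map* is a smooth family $\Phi_t\in\mathrm{Symp}$, $0\le t\le T+h$, with $\Phi_0=\mathrm{id}$. Given $T\ge h>0$ and a continuous density $\gamma>0$ on $[0,T]$, define

$$
R_h[\Phi](u,t):=\frac{\Psi^{\rm Im}(\Phi_{t+h}(u))-\Psi^{\rm Ex}(\Phi_t(u))}{h},\qquad
\mathcal R[\Phi]:=\frac12\int_0^T\!\!\int\|R_h[\Phi]\|_W^2\,d\rho\,\gamma\,dt. \tag{1}
$$

**Schemes covered.** The residual theorem assumes $\Psi^{\rm Im},\Psi^{\rm Ex}\in\mathrm{Symp}$. Any update map $\Psi_h\in\mathrm{Symp}$ qualifies, with $\Psi^{\rm Im}=\mathrm{id}$ and $\Psi^{\rm Ex}=\Psi_h$. The split form of velocity Verlet also qualifies for every $h$, because both sides are compositions of symplectic shears.

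### 2.2. Symplectic variations

For $F\in C_c^\infty(\mathbb R^{2d})$, let $X_F:=J^{-1}\nabla F$, and let $e^{sX_F}$ be its flow. We vary $\Phi$ through $\Phi^s:=e^{sX_F}\circ\Phi$. Introduce

$$
\mu:=\Phi_\#\rho,\qquad g:=\Psi\circ\Phi^{-1},\qquad w(y):=g(y)-y .
$$

Then $\mathcal E[\Phi^s;\Psi]=\frac12\int\|e^{sX_F}(y)-g(y)\|_W^2\,d\mu$. Its first two derivatives at $s=0$ are

$$
\delta\mathcal E(F)=-\int\langle w,X_F\rangle_W\,d\mu,\qquad
\delta^2\mathcal E(F)=\mathcal N(F)-\int\langle w,DX_F\,X_F\rangle_W\,d\mu, \tag{2}
$$

where $\mathcal N(F):=\int\|X_F\|_W^2\,d\mu$ is the Gauss–Newton part. These expressions involve $F$ only near $\operatorname{supp}\mu$, so we use them for all smooth $F$.

We call $\Phi$ *critical* if $\delta\mathcal E\equiv0$. Its *relative curvature* is

$$
\lambda(\Phi):=\sup\{c\in\mathbb R:\ \delta^2\mathcal E(F)\ge c\,\mathcal N(F)\text{ for all }F\},\qquad \sup\emptyset:=-\infty. \tag{3}
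$$

A map with zero loss has $\lambda=1$.

At a critical point, the second variation does not depend on the choice of curve. Indeed, a smooth curve $\Theta_s\in\mathrm{Symp}$ with $\Theta_0=\mathrm{id}$ satisfies $\partial_s\Theta_s=X_{F_s}\circ\Theta_s$ for some $F_s$, and hence

$$
\frac{d^2}{ds^2}\Big|_{s=0}\mathcal E[\Theta_s\circ\Phi;\Psi]=\delta^2\mathcal E(F_0)+\delta\mathcal E(\partial_sF_s|_{s=0}). \tag{4}
$$

For $\mathcal R$ we use $\Phi_t^s:=e^{sX_{F_t}}\circ\Phi_t$, where $F_t(y)$ is smooth, compactly supported, and zero near $t=0$. Criticality and $\lambda$ are defined in the same way, now with $\mathcal N(F):=\iint\|\partial_sR_h[\Phi^s]|_{s=0}\|_W^2\,d\rho\,\gamma\,dt$.

"Local minimizer" may refer to any topology in which the curves $s\mapsto\Phi^s$ are continuous, such as a $C^k$ topology. A local minimizer is critical and has $\lambda\ge0$.

### 2.3. Critical points of the one-step loss

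**Theorem 2.1 (Negative curvature at spurious critical points).** *Let $\Psi\in\mathrm{Symp}$, and let $\Phi\in\mathrm{Symp}$ be a critical point with $\mathcal E[\Phi;\Psi]>0$. Then*

$$
\lambda(\Phi)\le-\Lambda^{-2}<0,\qquad \Lambda:=\max_{u\in\operatorname{supp}\rho}\|D\Phi(u)\,D\Psi(u)^{-1}\|_W .
$$

*Hence every local minimizer agrees with $\Psi$ on $\operatorname{supp}\rho$. Moreover, $\lambda(\Phi)\le-1$ under any one of the following conditions:*

- *(a) $MJM=cJ$ for some $c>0$.*
- *(b) $\rho=r\,\mathbf 1_D\,du$, where $D$ is a bounded open set with $C^2$ boundary and $r\in C^1(\overline D)$ is positive on $\overline D$.*
- *(c) $\operatorname{supp}\rho$ has empty interior. In this case $\lambda(\Phi)=-\infty$.*

Condition (a) holds for the Euclidean norm, but fails for the energy-balanced norm when slow and fast variables coexist. Conditions (b) and (c) place no restriction on $W$. Condition (b) includes positive $C^1$ densities on a compact energy band between regular values of $H$. Condition (c) includes microcanonical measures on finitely many compact regular energy surfaces, which are the targets of the HMC-$H_0$ sampler in [8].

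The proof is given in Appendix A. Under (a) it also controls approximate critical points. If $\Phi\in\mathrm{Symp}$ is any map with $\lambda(\Phi)\ge-\kappa$, where $0\le\kappa<1$, then

$$
\sqrt{2\mathcal E[\Phi;\Psi]}\le\frac{1+\Lambda}{1-\kappa}\,\sup_{\mathcal N(F)\le1}|\delta\mathcal E(F)|. \tag{5}
$$

**Relation to neural parameterizations.** A network of fixed size may still have local minima in parameter space. The theorem shows that appending near-identity layers always removes them. Let $\sigma$ be smooth and not a polynomial, and consider ridge layers of the kind used in [15]:

$$
L_{a,\xi,b}(y):=y+a\,\sigma(\xi^\top y+b)\,J^{-1}\xi .
$$

**Corollary 2.2 (Descent by appended layers).** *If $\Phi,\Psi\in\mathrm{Symp}$ and $\mathcal E[\Phi;\Psi]>0$, there are finitely many triples $(a_i,\xi_i,b_i)$ and a constant $c>0$ such that*

$$
\mathcal E[L_{sa_N,\xi_N,b_N}\circ\cdots\circ L_{sa_1,\xi_1,b_1}\circ\Phi;\Psi]\le\mathcal E[\Phi;\Psi]-cs^2
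$$

*for all sufficiently small $s>0$.*

*Proof.* Let $\Sigma'=\sigma$. The layer $L_{a,\xi,b}$ is the time-$a$ flow of the Hamiltonian $\Sigma(\xi^\top y+b)$. For smooth nonpolynomial $\Sigma$, the span of these functions is dense in $C^2$ on compact sets [14, Theorem 4.1]. Both forms in (2) are continuous in that topology.

If $\Phi$ is not critical, we can therefore choose $F=\sum_ia_i\Sigma(\xi_i^\top y+b_i)$ with $\delta\mathcal E(F)<0$. Otherwise, Theorem 2.1 gives such an $F$ with $\delta^2\mathcal E(F)<0$. The composition of layers has initial velocity $X_F$, so Taylor's formula and (4) prove the claim. ∎

### 2.4. Critical points of the residual loss

**Theorem 2.3 (Absence of spurious local minima for symplectic schemes).** *Let $\Psi^{\rm Im},\Psi^{\rm Ex}\in\mathrm{Symp}$, and let $\Phi$ be an admissible critical point with $\mathcal R[\Phi]>0$. Then $\lambda(\Phi)<0$. Under any of conditions (a)–(c), $\lambda(\Phi)\le-1$.*

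*Consequently, every local minimizer has zero residual on $\operatorname{supp}\rho\times[0,T]$. With $\Psi_h:=(\Psi^{\rm Im})^{-1}\circ\Psi^{\rm Ex}$, it satisfies $\Phi_{nh}=\Psi_h^n$ on $\operatorname{supp}\rho$ whenever $0\le nh\le T+h$.*

The proof in Appendix B perturbs the last time interval on which the residual is nonzero, and transports the perturbation forward with the scheme. It does not change $\Phi_t$ for $t\le h$. The theorem therefore remains valid if the Taylor-consistency conditions of [8] are also imposed at $t=0$.

## 3. Exact examples for harmonic oscillators

In this section $H=\frac12\sum_j(p_j^2+\omega_j^2q_j^2)$ with $\omega_j\ge1$, and the norm is energy-balanced, so that $H=\frac12\|u\|_W^2$. The measure $\rho$ is uniform on $\mathbb B:=\{\|u\|_W\le1\}$. Rotations of the planes $(p_j,\omega_jq_j)$, including $\phi_t$ and $-\mathrm{id}$, are symplectic isometries that preserve $\rho$.

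Among sets of its volume, $\mathbb B$ minimizes the integral of $\|u\|_W^2$. Thus $\int\|\Theta(u)\|_W^2\,d\rho\ge\int\|u\|_W^2\,d\rho$ for every $\Theta\in\mathrm{Symp}$. Differentiating at $\Theta=\mathrm{id}$ gives

$$
\int\langle u,X_F(u)\rangle_W\,d\rho=0\quad\text{for all }F. \tag{6}
$$

The same inequality and the parallelogram law give

$$
\int\|\Theta(u)+u\|_W^2\,d\rho\ge4\int\|u\|_W^2\,d\rho-\int\|\Theta(u)-u\|_W^2\,d\rho. \tag{7}
$$

### 3.1. Spurious critical points and the optimal curvature

**Proposition 3.1 (The constraint creates critical points).** *For every $T_0$, the map $\Phi=-\phi_{T_0}$ is a critical point of $\mathcal E[\,\cdot\,;\phi_{T_0}]$ with $\lambda(\Phi)=-1$. For every $h$, the residual loss of the implicit midpoint update map has an admissible critical point with nonzero residual.*

*Proof.* Applying (7) to $\Theta=e^{sX_F}$ yields

$$
\mathcal E[\Phi^s;\phi_{T_0}]\ge\mathcal E[\Phi;\phi_{T_0}]-\tfrac12s^2\mathcal N(F)+O(s^3).
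$$

Hence $\Phi$ is critical and $\lambda(\Phi)\ge-1$. Theorem 2.1(b) gives equality.

The midpoint update $\Psi_h$ rotates the $j$th plane by $\beta_j=2\arctan(h\omega_j/2)$. Let $\Phi_t$ rotate it by $(\beta_j+\pi)t/h$. Then $hR_h[\Phi]=2\Phi_{t+h}=-2\Psi_h\Phi_t$. At $s=0$,

$$
h^2\langle R_h,\partial_sR_h\rangle_W=2\langle\Phi_{t+h},X_{F_{t+h}}\circ\Phi_{t+h}\rangle_W+2\langle\Phi_t,X_{F_t}\circ\Phi_t\rangle_W .
$$

Both terms integrate to zero by (6). ∎

Thus the first-order theorem of [8] does not extend to symplectic maps. The constant $-1$ in Theorem 2.1 is optimal in every dimension and for every choice of frequencies.

### 3.2. Effect of a nonsymplectic scheme

Let $d\ge2$ and all $\omega_j=1$. Choose a smooth function $a$, compactly supported in the interior of $\mathbb B$, with $\int a>0$. Let $v$ be the vector field whose only nonzero components are $v_{q_1}=\partial_{p_2}a$ and $v_{q_2}=-\partial_{p_1}a$. Define

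$$
\Psi_h:=\phi_h\circ(\mathrm{id}+\varepsilon v),\qquad 0<\varepsilon\|Dv\|_\infty\le\tfrac12 .
$$

For $\varepsilon=h^{m+1}$ and small $h$, this is a convergent scheme of order $m$.

**Proposition 3.2 (Symplecticity of the scheme cannot be dropped).** *The map $\phi_h$ is a critical point of $\mathcal E[\,\cdot\,;\Psi_h]$ with $\lambda\ge\frac12$. The family $\phi_t$ is a critical point of (1), with $\Psi^{\rm Im}=\mathrm{id}$ and $\Psi^{\rm Ex}=\Psi_h$, and has $\lambda\ge0$. Neither is a global minimizer in its symplectic class.*

*Proof. Step 1: the variations.* We have

$$
\mathcal E[\phi_h\circ\Theta;\Psi_h]=\mathcal E_0[\Theta]:=\frac12\int|\Theta(u)-u-\varepsilon v(u)|^2\,d\rho .
$$

At $\Theta=\mathrm{id}$, integration by parts in (2) gives

$$
\delta\mathcal E_0(F)=-\varepsilon\int(\partial_{p_2}a\,\partial_{p_1}F-\partial_{p_1}a\,\partial_{p_2}F)\,d\rho=0,
$$

$$
\delta^2\mathcal E_0(F)=\int X_F^\top(I+\varepsilon Dv)X_F\,d\rho\ge\tfrac12\mathcal N(F).
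$$

*Step 2: a better symplectic map.* Put $b(p)=(-p_2,p_1,0,\dots,0)$ and $Y=(0,b(p))$. Since $\int Y\cdot v=2\int a>0$, we have $\mathcal E_0[\mathrm{id}+\tau Y]<\mathcal E_0[\mathrm{id}]$ for some $\tau\in(0,1)$. We approximate this shear in measure by symplectic maps, in the spirit of Katok [12].

Tile momentum space by cubes of side $1/n$. Choose a smooth $f_n(p)$ whose gradient equals $\tau b(\text{center})$ on each concentric cube of side $1/n-1/n^2$. Let $F_n=\chi f_n$, where $\chi$ is smooth, equals $1$ on $3\mathbb B$, and is supported in $4\mathbb B$.

The map $e^{X_{F_n}}$ sends $\mathbb B$ into $4\mathbb B$. For large $n$, it translates $q$ by $\tau b(\text{center})$ at every point of $\mathbb B$ whose momentum lies in one of the smaller cubes. Hence $e^{X_{F_n}}\to\mathrm{id}+\tau Y$ in $L^2(\rho)$. Fix $n$ with $\mathcal E_0[e^{X_{F_n}}]<\mathcal E_0[\mathrm{id}]$.

*Step 3: the residual loss.* For a variation $\Phi_t^s$ of $\phi_t$, write

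$$
\phi_{-h}\circ\Phi^s_{t+h}\circ(\Phi^s_t)^{-1}=\mathrm{id}+z_{s,t},\qquad z_{s,t}=O(s).
$$

For small $s$, the symmetric difference of $\Phi_t^s(\mathbb B)$ and $\mathbb B$ has volume $O(s)$ and misses $\operatorname{supp}v$. Therefore, uniformly in $t$,

$$
h^2\!\int|R_h[\Phi^s]|^2d\rho=\frac1{|\mathbb B|}\int_{\Phi_t^s(\mathbb B)}|z_{s,t}-\varepsilon v|^2dy=2\mathcal E_0[\mathrm{id}+z_{s,t}]+O(s^3).
$$

Step 1 and (4) give $\delta\mathcal R=0$ and $\delta^2\mathcal R\ge0$.

Finally, let $\zeta(t)$ increase smoothly from $0$ for $t\le T$ to $1$ for $t\ge T+\eta$. The family $\tilde\Phi_t=\phi_h\circ e^{\zeta(t)X_{F_n}}\circ\phi_{t-h}$ is admissible, and

$$
h^2\mathcal R[\tilde\Phi]=\int_0^T\mathcal E_0[e^{\zeta(t+h)X_{F_n}}]\,\gamma\,dt<h^2\mathcal R[\phi]
$$

for small $\eta>0$. ∎

### 3.3. Effect of the multi-step data loss

The $S$-step data loss of [8] is

$$
\mathcal L[\Phi]:=\frac1{2S}\sum_{k=1}^S\int\|\Phi^k(u)-\phi_{kT_0}(u)\|_W^2\,d\rho(u).
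$$

Unlike the residual loss, it forces the predictions at different times to be iterates of one map.

**Proposition 3.3 (A strict spurious local minimum).** *Let the $\omega_j$ be odd integers, let $T_0=\pi$, and let $S\ge2$ be even. Then $\mathcal L[\mathrm{id}]>0=\mathcal L[\phi_\pi]$. Nevertheless, every $\Phi\in\mathrm{Symp}$ sufficiently close to $\mathrm{id}$ in $C^1(2\mathbb B)$ satisfies*

$$
\mathcal L[\Phi]\ge\mathcal L[\mathrm{id}]+\frac S4\int\|\Phi(u)-u\|_W^2\,d\rho .
$$

*Proof.* Here $\phi_{k\pi}=(-1)^k\mathrm{id}$. Write $\Phi=\mathrm{id}+z$, with $\|z\|_W,\|Dz\|_W\le\ell\le1/S$ on $2\mathbb B$. For $u\in\mathbb B$, the first $S$ iterates stay in $2\mathbb B$, and

$$
\|z(\Phi^{j+1}u)-z(\Phi^ju)\|_W\le\ell\,\|z(\Phi^ju)\|_W,\qquad j<S.
$$

It follows that $\|\Phi^k(u)-u\|_W^2=(k^2+O_S(\ell))\|z(u)\|_W^2$ for $k\le S$. Applying (7) to $\Theta=\Phi^k$ for odd $k$ gives

$$
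2S\,(\mathcal L[\Phi]-\mathcal L[\mathrm{id}])\ge\sum_{k=1}^S(-1)^k\int\|\Phi^k(u)-u\|_W^2\,d\rho
\ge\Big(\frac{S(S+1)}2-C_S\ell\Big)\int\|z\|_W^2\,d\rho .
$$

Taking $C_S\ell\le S/2$ completes the proof. ∎

This minimum is created by the constraint, since the nonsymplectic contraction $(1-s)\,\mathrm{id}$ lowers $\mathcal L$ to first order. The example is resonant, and we do not claim that it persists when $T_0$ is perturbed.

## 4. Conclusion

Restricting flow-map learning to symplectic maps creates spurious critical points. For the one-step loss and for the residual (1) of a symplectic scheme, it creates no spurious local minima. With the Euclidean norm or with energy-based sampling, every spurious critical point has relative curvature at most $-1$, regardless of the dimension, step size and stiffness. The examples show that the choice of loss matters, since a nonsymplectic scheme or a multi-step data loss can destroy this property.

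The results concern function space. They do not bound the number of layers in Corollary 2.2 or the convergence time of an optimizer, and the directions of negative curvature may be highly oscillatory. Outside conditions (a)–(c), we prove only the bound $-\Lambda^{-2}$ and do not know whether $-1$ always holds. Implicit relations that are not of the form (1), including the unsolved midpoint relation for a nonlinear vector field, are not covered. Neither are noncanonical systems.

## Appendix A. Critical points of the one-step functional

We use $\mu$, $g$ and $w$ from Section 2.2, and set

$$
P:=Dg,\qquad K:=\operatorname{supp}\mu,\qquad K^*:=K\cap\{w\ne0\}.
$$

The loss is positive exactly when $K^*\neq\emptyset$. Since $g$ is symplectic, $P^\top J=JP^{-1}$ and $\det P=1$. In particular, $\Lambda=\max_K\|P^{-1}\|_W\ge1$.

Throughout this appendix we assume that, for some $\kappa\ge0$,

$$
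\delta^2\mathcal E(F)\ge-\kappa\,\mathcal N(F)\quad\text{for all }F. \tag{A.1}
$$

Criticality is used only in Section A.3.

### A.1. Consequences of the curvature bound

For a matrix field $A$, write $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. The first lemma uses the rank-one decomposition and the spirals from Nash's embedding construction [13].

**Lemma A.1 (Matrix-valued variations).** *Every smooth, symmetric, positive semidefinite matrix field $A$ satisfies*

$$
\int\big[(1+\kappa)\operatorname{tr}(MA)-\langle w,\operatorname{div}A\rangle_W\big]\,d\mu\ge0. \tag{A.2}
$$

*Proof.* Hamiltonian fields are divergence-free, so $\operatorname{div}(X_FX_F^\top)=DX_F\,X_F$. For $A=X_FX_F^\top$, inequality (A.2) is therefore (A.1). The inequality is preserved under sums and under $C^1$ limits near $K$.

Given $a\in C_c^\infty$ and a constant vector $e$, put

$$
F_1=k^{-1}a\cos(k\,Je\cdot y),\qquad F_2=k^{-1}a\sin(k\,Je\cdot y).
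$$

Then

$$
X_{F_1}X_{F_1}^\top+X_{F_2}X_{F_2}^\top=a^2ee^\top+k^{-2}X_aX_a^\top .
$$

Letting $k\to\infty$ proves (A.2) for $a^2ee^\top$.

Next let $A$ be positive definite, and set $n=2d$. Near a given point $y_0$, write $A=\sum A_{ij}e_ie_j^\top$ in a constant basis for which $A_{ij}(y_0)=\delta_{ij}$. We have

$$
A=\sum_i\Big(A_{ii}-\frac{n-1}n\Big)e_ie_i^\top+\sum_{i<j}\sum_\pm\Big(\frac1{2n}\pm\frac{A_{ij}}2\Big)(e_i\pm e_j)(e_i\pm e_j)^\top ,
$$

and all coefficients are positive near $y_0$. A finite partition of unity of the form $\sum_l\chi_l^2=1$ then expresses $A$ near $K$ as a finite sum of fields $a^2ee^\top$. For semidefinite $A$, apply this to $A+\varepsilon I$ and let $\varepsilon\to0$. ∎

**Lemma A.2 (Transverse positivity and propagation of the support).**

- *(i) If $y\in K^*$ and $\langle w(y),Y\rangle_W=0$, then $\langle Y,(P(y)+\kappa I)Y\rangle_W\ge0$.*
- *(ii) If $y\in K$ and $\langle w(y+\tau Y),Y\rangle_W>0$ for $0\le\tau<\tau_1$, then $y+\tau Y\in K$ for $0\le\tau\le\tau_1$.*

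*Proof.* (i) Near $y$, set $V=Y-\langle Y,w\rangle_W\,w/\|w\|_W^2$. Then $V(y)=Y$ and $\langle w,V\rangle_W\equiv0$. For a cutoff $a\ge0$ supported near $y$, this orthogonality gives

$$
\langle w,\operatorname{div}(aVV^\top)\rangle_W=a\langle w,DV\,V\rangle_W=-a\langle(P-I)V,V\rangle_W .
$$

Thus (A.2) becomes $\int a\,\langle V,(P+\kappa I)V\rangle_W\,d\mu\ge0$. The claim follows from continuity, since $a$ is arbitrary and $y\in\operatorname{supp}\mu$.

(ii) Fix $\tau'<\tau_1$. On a neighborhood of the segment from $y$ to $y+\tau'Y$, we have $\langle w,Y\rangle_W\ge c>0$. Let $a\ge0$ have small support around $y$, with $a(y)>0$. Define

$$
a_\tau(x):=a(x-\tau Y),\qquad m(\tau):=\int a_\tau\langle w,Y\rangle_W\,d\mu .
$$

Since $\operatorname{div}(a_\tau YY^\top)=-(\partial_\tau a_\tau)Y$, inequality (A.2) yields

$$
m'(\tau)\ge-(1+\kappa)\|Y\|_W^2\int a_\tau\,d\mu\ge-\frac{(1+\kappa)\|Y\|_W^2}{c}\,m(\tau),\qquad 0\le\tau\le\tau'.
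$$

As $m(0)>0$, we obtain $m(\tau')>0$. Shrinking the support of $a$ shows that $y+\tau'Y\in K$. The endpoint $\tau_1$ is included because $K$ is closed. ∎

### A.2. The generating function of the error

The $(i,j)$ entry of the Jacobian of $(I+P^\top)Jw$ is

$$
\big[(I+P^\top)J(P-I)\big]_{ij}+(\partial_i\partial_jg)^\top Jw .
$$

Because $P^\top JP=J$, the matrix in brackets equals $JP+(JP)^\top$. The Jacobian is therefore symmetric. Hence there is a smooth function $G$ on $\mathbb R^{2d}$ with

$$
\nabla G=(I+P^\top)Jw,\qquad X_G=(I+P^{-1})w,\qquad \nabla^2G=JP+(JP)^\top+O(|w|), \tag{A.3}
$$

where the last estimate is uniform on $K$. Up to a constant factor, $G$ is Poincaré's generating function [10, Section VI.5]. We express it in the variable $y$ instead of the midpoint $(y+g(y))/2$, so it exists even when $g$ is far from the identity.

**Lemma A.3 (Maximum principle).** *Let $\kappa<1$ and $Z:=M^{-1}Jw$. Then*

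$$
\nabla G\cdot Z\ge(1-\kappa)\|Z\|_W^2\quad\text{on }K, \tag{A.4}
$$

*and the restriction of $G$ to $K^*$ has no local maximum.*

*Proof.* We have $\langle w,Z\rangle_W=w^\top Jw=0$. Also, by (A.3),

$$
\nabla G\cdot Z=(Jw)^\top(I+P)Z=\langle Z,(I+P)Z\rangle_W .
$$

Lemma A.2(i) gives (A.4) on $K^*$, and both sides vanish on $K\setminus K^*$.

For $y\in K^*$, take $Y=Z(y)+\varepsilon w(y)$ with $\varepsilon>0$ small. Then $\langle w(y),Y\rangle_W>0$ and $\nabla G(y)\cdot Y>0$. By Lemma A.2(ii), a short segment from $y$ in direction $Y$ lies in $K^*$. The function $G$ increases strictly along it. ∎

Thus $G$ can approach its supremum over $K^*$ only near zeros of $w$. The next lemma shows that $X_G$ reduces the error there.

**Lemma A.4 (Descent where the error is small).** *Let $\kappa<\Lambda^{-2}$. There is $\varepsilon_0>0$ such that $\langle w,X_G\rangle_W>0$ at every point of $K^*$ where $\|w\|_W<\varepsilon_0$.*

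*Proof.* Suppose not. By compactness, there are points $y_k\in K^*$ at which $\langle w,X_G\rangle_W\le0$, with

$$
y_k\to y_0\in K,\qquad \varepsilon_k:=\|w(y_k)\|_W\to0,\qquad w(y_k)/\varepsilon_k\to e,\qquad\|e\|_W=1.
$$

Set $P_0=P(y_0)$ and $B=P_0-I$. By (A.3),

$$
\langle e,P_0^{-1}e\rangle_W\le-1. \tag{A.5}
$$

*Step 1: choice of a direction.* Consider the open set

$$
\mathcal O:=\{Y:\ \langle e,Y\rangle_W>0,\ \ \langle Y,(P_0+\kappa I)Y\rangle_W<0\}.
$$

It contains $-P_0^{-1}e$, by (A.5) and $\kappa\Lambda^2<1$.

If $BY\in\mathbb Re$ for all $Y\in\mathcal O$, then $B=eb^\top$ for some vector $b$. In that case $1=\det P_0=1+b^\top e$, so $P_0e=e$, contrary to (A.5). We may therefore fix $Y\in\mathcal O$ with $BY\notin\mathbb Re$.

*Step 2: propagation to a point of orthogonality.* Locally uniformly in $\tau$,

$$
\varepsilon_k^{-1}w(y_k+\varepsilon_k\tau Y)\longrightarrow e+\tau BY .
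$$

The affine function $\langle e+\tau BY,Y\rangle_W$ is positive at $\tau=0$ and has negative slope. It therefore changes sign at a unique $\tau_*>0$. For large $k$, the function $\langle w(y_k+\varepsilon_k\tau Y),Y\rangle_W$ is positive at $0$ and has a first positive zero $\tau_k$, with $\tau_k\to\tau_*$.

By Lemma A.2(ii), the point $y_k':=y_k+\varepsilon_k\tau_kY$ belongs to $K$. Moreover, $w(y_k')/\varepsilon_k\to e+\tau_*BY\ne0$, so $y_k'\in K^*$ for large $k$. Lemma A.2(i) now gives $\langle Y,(P(y_k')+\kappa I)Y\rangle_W\ge0$. Since $y_k'\to y_0$, this contradicts $Y\in\mathcal O$. ∎

### A.3. Proof of Theorem 2.1

Let $\Phi$ be critical with $K^*\ne\emptyset$. In each case we show that (A.1) is impossible for the relevant range of $\kappa$.

*Step 1: arbitrary norm and measure.* Let $\kappa<\Lambda^{-2}$, and let $G_*$ be the maximum of $G$ on the compact set $\overline{K^*}$. By Lemma A.3, $w$ vanishes at every maximizer. Compactness gives $\eta>0$ such that $\|w\|_W<\varepsilon_0$ on

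$$
U:=K^*\cap\{G>G_*-\eta\}.
$$

This set is nonempty and relatively open in $K$, so $\mu(U)>0$.

Choose a smooth $\chi$ with $\chi'>0$ on $(G_*-\eta,\infty)$ and $\chi'=0$ elsewhere. Lemma A.4 gives

$$
\delta\mathcal E(\chi\circ G)=-\int_U\chi'(G)\,\langle w,X_G\rangle_W\,d\mu<0,
$$

which contradicts criticality. Hence $\lambda(\Phi)\le-\Lambda^{-2}$.

*Step 2: condition (a).* Let $\kappa<1$. The identity $MJM=cJ$ is equivalent to $J^\top M^{-1}J=M/c$. Since $\nabla G=JX_G$, inequality (A.4) becomes $\langle w,X_G\rangle_W\ge(1-\kappa)\|w\|_W^2$. Therefore

$$
-\delta\mathcal E(G)\ge2(1-\kappa)\,\mathcal E[\Phi;\Psi]>0,
$$

again contradicting criticality. This inequality was derived from (A.1) alone. Together with $\mathcal N(G)\le2(1+\Lambda)^2\mathcal E[\Phi;\Psi]$, it also proves (5).

*Step 3: condition (b).* Let $\kappa<1$. Condition (b) is preserved by diffeomorphisms, so we may write $\mu=r\mathbf 1_D\,dy$ with $K=\overline D$. By (2), criticality implies $\operatorname{div}(rJMw)=0$ in $D$. Since $\operatorname{tr}(JM)=0$ and $\nabla\log r$ is bounded, it follows that $\operatorname{tr}(JMP)=O(|w|)$.

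Set $M_*:=JMJ^\top$, a constant positive definite matrix. By (A.3),

$$
\operatorname{tr}(M_*\nabla^2G)=2\operatorname{tr}(JMP)+O(|w|)=O(|w|).
$$

Inequality (A.4) gives $|w|\le C|\nabla G|$ on $\overline D$. Consequently,

$$
\operatorname{tr}(M_*\nabla^2G)+b\cdot\nabla G=0\quad\text{in }D
$$

for some bounded vector field $b$.

On a bounded connected $C^2$ domain, a nonconstant solution of such an equation that is $C^2$ up to the boundary attains its maximum only at boundary points, where its normal derivative is nonzero. This is the strong maximum principle together with Hopf's lemma [9, Lemma 3.4 and Theorem 3.5].

Let $D_0$ be one of the finitely many components of $D$, whose closures are disjoint. A maximizer of $G$ on $\overline{D_0}$ is a local maximizer on $K$. By Lemma A.3, $w$ vanishes there, and then so does $\nabla G$. Hence $G$ is constant on $D_0$, and $w=0$ on $\overline{D_0}$. This holds for every component, contradicting $K^*\ne\emptyset$.

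*Step 4: condition (c).* Let $\kappa\ge0$ be arbitrary, and take $y\in K^*$. There are an open ball of vectors $Y$ around $w(y)$ and a common $\tau_1>0$ for which Lemma A.2(ii) applies. The points $y+\tau_1Y$ then form an open subset of $K$. This is impossible under (c), so $\lambda(\Phi)=-\infty$. ∎

## Appendix B. Critical points of the residual functional

We prove Theorem 2.3. Let $\Phi$ be critical with $\mathcal R[\Phi]>0$. The function

$$
\ell(t):=\mathcal E[\Psi^{\rm Im}\circ\Phi_{t+h};\,\Psi^{\rm Ex}\circ\Phi_t],\qquad 0\le t\le T,
$$

is continuous, and $\mathcal R[\Phi]=h^{-2}\int_0^T\ell\,\gamma\,dt$. Define

$$
t_*:=\sup\{t:\ell(t)>0\},\qquad \mathcal I:=(\max\{0,t_*-h\},\,t_*).
$$

Choose $t_0\in\mathcal I$ with $\ell(t_0)>0$.

Given $F\in C_c^\infty(\mathbb R^{2d})$ and $\eta\in C_c^\infty(\mathcal I)$, consider the variation generated by

$$
F_t:=\sum_{k\ge1}\eta(t-kh)\,F\circ\Psi^{\rm Im}\circ\Psi_h^{-(k-1)} .
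$$

The intervals $\mathcal I+kh$ are disjoint, and $F_t=0$ for $t\le h$. Recall that $e^{sX_{F\circ\Theta}}=\Theta^{-1}\circ e^{sX_F}\circ\Theta$ for $\Theta\in\mathrm{Symp}$. For $t\in[0,T]$ there are three cases.

1. If $t\in\mathcal I$, then $\Phi_t^s=\Phi_t$ and
$$
\Psi^{\rm Im}\circ\Phi^s_{t+h}=e^{s\eta(t)X_F}\circ\Psi^{\rm Im}\circ\Phi_{t+h}.
$$
2. If $t\in\mathcal I+kh$ with $k\ge1$, then $t>t_*$, so $\Phi_{t+h}=\Psi_h\circ\Phi_t$ on $\operatorname{supp}\rho$. Since $F_{t+h}=F_t\circ\Psi_h^{-1}$, we also have $\Phi^s_{t+h}=\Psi_h\circ\Phi_t^s$ there. The residual remains zero on $\operatorname{supp}\rho$ for all $s$.
3. For all other $t$, we have $F_t=F_{t+h}=0$, and the residual is unchanged.

Let $\delta\mathcal E_t$, $\delta^2\mathcal E_t$ and $\mathcal N_t$ denote the forms of the one-step problem that defines $\ell(t)$. The three cases give

$$
h^2\,\delta\mathcal R=\int_{\mathcal I}\gamma\eta\,\delta\mathcal E_t(F)\,dt,\qquad
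h^2\,\delta^2\mathcal R=\int_{\mathcal I}\gamma\eta^2\,\delta^2\mathcal E_t(F)\,dt,\qquad
h^2\,\mathcal N=\int_{\mathcal I}\gamma\eta^2\,\mathcal N_t(F)\,dt .
$$

The integrands are continuous in $t$, and $\eta$ is arbitrary. Hence $\delta\mathcal E_{t_0}\equiv0$. In the same way, any bound $\delta^2\mathcal R\ge c\,\mathcal N$ implies $\delta^2\mathcal E_{t_0}\ge c\,\mathcal N_{t_0}$.

The one-step problem at $t_0$ is therefore at a critical point with positive loss and a symplectic target, and its relative curvature is at least $\lambda(\Phi)$. Theorem 2.1 now gives $\lambda(\Phi)<0$ in general, and $\lambda(\Phi)\le-1$ under any of (a)–(c).

A local minimizer must therefore have $\mathcal R=0$. By continuity, its residual vanishes on $\operatorname{supp}\rho\times[0,T]$. The identity $\Phi_{nh}=\Psi_h^n$ on $\operatorname{supp}\rho$ follows by induction from $\Phi_0=\mathrm{id}$. ∎
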